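\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{asm}[thm]{Assumption}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Lines}{\mathrm{Lines}}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\Obf}{\mathcal{O}}
\newcommand{\Test}{\mathsf{Test}}
\newcommand{\Tag}{\mathsf{Tag}}
\newcommand{\Next}{\mathsf{Next}}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\Point}{\mathsf{Point}}
\newcommand{\Zero}{\mathsf{Zero}}
\newcommand{\aux}{\mathsf{aux}}

\title{Computational Privacy Makes Learning Easier:\\ A Sample Complexity Separation}
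\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The efficient reduction of Gonen, Hazan and Moran~\cite{GHM} from online learning to private learning uses privacy only against observers who measure the error of a hypothesis. We ask whether efficient observers account for the entire cost of private PAC learning.

We show that they do not, assuming subexponentially secure indistinguishability obfuscation and injective one-way functions. We construct binary classes of Littlestone dimension $\Theta(k)$ that require $k\ln(1/\delta)$ examples under $(0.1,\delta)$-differential privacy. With the same privacy parameters against computationally bounded observers, they are efficiently learnable from $O(k+\log(1/\delta))$ examples. Both bounds are tight, and the gap can be quadratic. For partial binary classes we obtain an exponential gap.
\end{abstract}

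\section{Introduction}

\emph{Private learning}~\cite{KLNRS} can require many more examples than ordinary learning, and \emph{online learning} explains much of this cost: a binary class is privately learnable exactly when it has a finite mistake bound~\cite{ALMM,BLM}. For pure privacy, Gonen, Hazan and Moran~\cite{GHM} made one direction of this equivalence algorithmic. They run the private learner on a dummy sample and use its outputs as experts. Their analysis applies privacy to one kind of event only, namely that the hypothesis has small error on a given list of examples. A small circuit can check this event. Their argument therefore shows more than it states:
\begin{center}
{\it Pure privacy against efficient observers already implies online learning.}
\end{center}

Privacy against efficient observers is known as \emph{computational differential privacy}~\cite{MPRV}. It is the kind of guarantee that we routinely accept in cryptography. If every lower bound for private learning could be turned into an efficient attack, this relaxation would save nothing. Otherwise, some of the examples that a private learner consumes protect only against attacks that nobody can run. This leads to our question:
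\begin{center}
Can a learner use fewer examples if it has to be private\\ only against efficient observers?
\end{center}
We show that it can, assuming indistinguishability obfuscation. The savings appear as soon as the sample is large enough for the dummy-sample argument to fail.

\subsection{Main result}

Below, $n$ is a size parameter. Instances and concepts are described by $\poly(n)$ bits, concepts can be evaluated efficiently, and \emph{efficient} means time $\poly(n)$. An $(\alpha,\beta)$-learner has error at most $\alpha$ with probability at least $1-\beta$. Section~\ref{sec:pre} gives the remaining definitions.

\begin{thm}\label{thm:total}
Assume subexponentially secure indistinguishability obfuscation and injective one-way functions. There are a constant $C$ and binary classes $\mathcal{H}_{n,k}$, $2\le k\le n$, such that the following holds for every fixed $\alpha\in(0,1/4]$, all large $n$, and all $\delta\in[e^{-n},n^{-C}]$.
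\begin{enumerate}
\item $\mathcal{H}_{n,k}$ has VC dimension at least $k$, and it has an efficient online learner that makes at most $k+1$ mistakes.
\item $\mathcal{H}_{n,k}$ has an efficient $(\alpha,1/4)$-learner with $O_\alpha(k+\log(1/\delta))$ examples that is $(0.1,\delta)$-private against circuits of size $2^n$.
\item Every $(0.1,\delta)$-differentially private $(1/4,1/2)$-learner for $\mathcal{H}_{n,k}$ uses more than $k\ln(1/\delta)$ examples, whatever its running time.
\end{enumerate}
\end{thm}

For $k=n$ and $\delta=e^{-n}$ the two sample complexities are $\Theta(n)$ and $\Theta(n^2)$. The first is the sample complexity of learning with no privacy at all. The second is the largest possible for this mistake bound, since every binary class of Littlestone dimension $O(k)$ is privately learnable from $O(k\log(k/\delta))$ examples~\cite{MY,DS2}.

\paragraph{Total versus Partial.}
A partial concept~\cite{AHHM} may be undefined on some instances, as a halfspace is undefined inside its margin. For such concepts the gap is exponential.

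\begin{thm}\label{thm:partial}
Under the same assumption, and for the same range of parameters, there are partial binary classes $\mathcal{H}_n$ with the following properties.
\begin{enumerate}
\item $\mathcal{H}_n$ has an efficient online learner that makes at most two mistakes.
\item $\mathcal{H}_n$ has an efficient $(\alpha,1/4)$-learner with $O_\alpha(\log(1/\delta))$ examples that is $(0.1,\delta)$-private against circuits of size $2^n$.
\item Every $(0.1,\delta)$-differentially private $(1/4,1/2)$-learner for $\mathcal{H}_n$ uses more than $n\ln(1/\delta)$ examples.
\end{enumerate}
\end{thm}

In particular, any $\omega(\log n)$ examples suffice for computational privacy with a negligible $\delta$, whereas differential privacy needs more than $n$. In both theorems the cryptographic assumption is needed only for item~2.

\paragraph{Where the separation begins.}
The dummy-sample argument of~\cite{BNS,GHM} shows that nothing of this kind can happen with $\ln(1/\delta)$ or fewer examples.

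\begin{prop}\label{prop:small}
Let $\mathcal{A}$ be a $(1/8,1/2)$-learner for a total or partial class that uses $m\ge1$ examples and outputs circuits of size at most $B$. Suppose that $\mathcal{A}$ is $(0.1,\delta)$-private against circuits of size $\poly(m,B)$, for a suitable fixed polynomial, and that $\delta\le\min\{e^{-m},1/100\}$. Then the class has a $(0.1,0)$-differentially private $(1/4,1/2)$-learner with $O(m)$ examples.
\end{prop}

The proof is in Appendix~\ref{app:small}. Combined with items~1 and~3, it shows that item~2 of each theorem is optimal up to a constant factor, for $\alpha\le1/8$ and $k$ above an absolute constant.

\paragraph{Proof overview.}
Our instances live on a product of expanders of large girth. A concept has a center, and it attaches a line over a finite field to vertices near that center. A public rule transports lines along edges, so two suitable positive examples determine all these lines. Around long cycles the rule is inconsistent, and so no hypothesis can follow it everywhere.

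For the lower bound we spread the distribution over $k$ nearby vertices. We fix the hypothesis and repeatedly resample one vertex and its line from their posterior distribution. This preserves the probability that the hypothesis is accurate. If the learner is private and sees few examples per vertex, the process is dominated by a rapidly mixing walk that ignores the hypothesis. That walk almost never ends where the hypothesis is accurate.

For the upper bound we would like to publish a program that transports a line from one sample vertex $u$ to all vertices within distance $R$. The boundary of this ball reveals $u$, so we must keep the observer away from it. We mark a sparse random set of edges, and let the program reject a vertex if the path to it crosses a mark. Different choices of $u$ then usually give the same function, except near the boundary.

An observer could still walk around the marks. We therefore give the marks \emph{levels}, and let a mark take effect only after a \emph{delay} that grows with its level. To detect a mark, the observer must first find a long path that avoids marks of all lower levels. The main step turns this intuition into a reduction. Without changing their distribution, we can choose the marks so that every accepted path to the boundary encodes the last element of an exponentially long cryptographic chain.

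\subsection{Related work}

\paragraph{Online and private learning.}
Neel, Roth and Wu~\cite{NRW} asked whether efficient private learners yield efficient online learners. The reduction of~\cite{GHM} is efficient for pure private learners with logarithmic sample size. Under cryptographic assumptions, the implication fails for polynomial sample size~\cite{Bun}, and so does its converse~\cite{BCD}. These results bound the resources of the learner, while we bound those of the observer. Moran, Shlimovich and Yan~\cite{MSY} give online learnable partial classes that are not privately learnable. The new feature of Theorem~\ref{thm:partial} is that such an obstruction can vanish under computational privacy.

\paragraph{Computational differential privacy.}
Whether this relaxation helps a single trusted curator is a question highlighted by Vadhan~\cite{Vadhan}. Barriers are known for black-box constructions and for low-dimensional outputs~\cite{GKY,BCV}. Bun, Chen and Vadhan~\cite{BCV} showed that it can save running time. The closest work to ours is by Ghazi, Ilango, Kamath, Kumar and Manurangsi~\cite{GIKKM}, who give a task that is possible with computational privacy and impossible with differential privacy. They too publish an obfuscated set of small diameter. Their task asks for a cryptographic proof that the diameter is small, and they assume differing-inputs obfuscation and keyless collision-resistant hashing. A PAC learner is judged only by its prediction error, so no proof can be demanded of it. We know of no earlier separation for PAC learning.

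\paragraph{Sources of the techniques.}
Lines over a finite field were used in private learning by Feldman and Xiao~\cite{FX}. Lines related by shifts appear in the work of Stemmer and Tsfadia~\cite{ST}, and lower bounds for many independent lines appear in~\cite{DS1,YDL}. Our bound on posterior probabilities is in the spirit of max-information arguments~\cite{RRST}. The delayed marks were suggested by the recursively decorated trees that Gily\'en, Hastings and Vazirani~\cite{GHV} use for an oracle lower bound. The chain is due to Bitansky, Paneth and Rosen~\cite{BPR}, and the hybrids use punctured programs one input at a time~\cite{SW,CLTV}. Our test for agreement among the examples follows propose-test-release~\cite{DL} and FriendlyCore~\cite{TCKMS}.

\section{Definitions and Preliminaries}\label{sec:pre}

\subsection{PAC learning}

Let $\mathcal{X}$ be a finite instance space. A \emph{total} concept is a function $\mathcal{X}\to\{0,1\}$, and a \emph{partial} concept is such a function defined on a subset of $\mathcal{X}$. A distribution $\mathcal{D}$ over $\mathcal{X}\times\{0,1\}$ is \emph{realizable} by a class if some concept in the class is defined and correct on its whole support. Hypotheses are total, and $L_{\mathcal{D}}(h)=\Pr_{(x,y)\sim\mathcal{D}}[h(x)\ne y]$.

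\begin{defn}\textbf{(PAC learning)}
An algorithm $\mathcal{A}$ is an $(\alpha,\beta)$-learner with $m$ examples if $\Pr_{S\sim\mathcal{D}^m}[L_{\mathcal{D}}(\mathcal{A}(S))\le\alpha]\ge1-\beta$ for every realizable $\mathcal{D}$.
\end{defn}

Learners may be improper. An efficient learner outputs its hypothesis as a circuit.

\subsection{Differentially private PAC learning}

Two lists of equal length are \emph{neighbors} if they differ in at most one position.

\begin{defn}\textbf{(Privacy \cite{DMNS,MPRV})}
An algorithm $\mathcal{A}$ is $(\epsilon,\delta)$-\emph{differentially private} if
\[
\Pr[\Test(\mathcal{A}(S))=1]\le e^\epsilon\Pr[\Test(\mathcal{A}(S'))=1]+\delta
\]
for all neighbors $S,S'$ and every Boolean function $\Test$. It is $(\epsilon,\delta)$-\emph{private against circuits of size $B$} if this holds whenever $\Test$ is a circuit of size at most $B$.
\end{defn}

The test sees the full description of the output, and it may depend arbitrarily on $S$, $S'$ and the class. The samples need not be realizable. We use \emph{group privacy}: for lists that differ in at most $r$ positions, the inequality holds with parameters $(r\epsilon,re^{r\epsilon}\delta)$. We write $\Lap(b)$ for Laplace noise of scale $b$.

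\subsection{Online learning}

An online learner receives instances one at a time and predicts each label before it is revealed. Its \emph{mistake bound} is the largest number of wrong predictions on a sequence labeled by a concept in the class. The best mistake bound of a deterministic learner is the \emph{Littlestone dimension}, which is at least the VC dimension.

\subsection{Cryptographic tools}

\begin{asm}\label{asm}
There exist an indistinguishability obfuscator for circuits and an injective one-way function such that, for some $\gamma>0$ and all large security parameters $\lambda$, circuits of size $2^{\lambda^\gamma}$ have advantage at most $2^{-\lambda^\gamma}$ against either.
\end{asm}

See~\cite{JLS} for a construction of such obfuscators. Write $X\approx_\lambda Y$ if no circuit of size $2^\lambda$ distinguishes $X$ from $Y$ with advantage above $2^{-\lambda}$. After a polynomial rescaling of $\lambda$, Assumption~\ref{asm} provides the following polynomial-time tools for all large $\lambda$.

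\begin{itemize}
\item \emph{Obfuscation.} The random circuit $\Obf_\lambda(P)$ computes the same function as $P$. If $P$ and $P'$ have the same size and compute the same function, then $\Obf_\lambda(P)\approx_\lambda\Obf_\lambda(P')$.
\item \emph{Puncturable pseudorandom functions} (see~\cite{SW}). For any polynomial input and output lengths there is a keyed function $\Phi_\kappa$. For every input $x$, a punctured key $\kappa\{x\}$ evaluates $\Phi_\kappa$ on all other inputs, and $(\kappa\{x\},\Phi_\kappa(x))\approx_\lambda(\kappa\{x\},\text{uniform})$.
\item \emph{Point circuits.} For strings $y$ of some length $\poly(\lambda)$, the random circuit $\Point_\lambda(y)$ accepts $y$ and nothing else. There is a random circuit $\Zero_\lambda$ that accepts nothing, with $\Point_\lambda(y)\approx_\lambda\Zero_\lambda$ for uniform $y$.
\end{itemize}

For the last item, let $F$ be the injective one-way function. The circuit $\Point_\lambda(y)$ stores $F(y)$, a random string $r$ and the bit $\langle y,r\rangle \bmod 2$, and it checks its input against both stored values. Flipping the stored bit gives $\Zero_\lambda$. The two are indistinguishable by the Goldreich--Levin theorem~\cite{GL}.

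Before a circuit is obfuscated, it is padded to a polynomial size that bounds all circuits that replace it in the analysis. We need two more tools, both proved in Appendix~\ref{app:tools}. The first is a form of the construction in~\cite{BPR}. The second is a zero-error list-decodable code, in the sense of Elias~\cite{Elias}.

\begin{lem}\label{lem:chain}
\textbf{(A chain with a removable end)} For every large $\lambda$ there are $J,s\le\poly(\lambda)$ and a random pair of circuits $(\Tag,\Next)$ of size $\poly(\lambda)$, where $\Tag:\{0,\dots,2^J\}\to\{0,1\}^s$ and, for $0\le N<2^J$,
\[
\Next(N,\sigma)=\begin{cases}\Tag(N+1)&\text{if }\sigma=\Tag(N),\\ \bot&\text{otherwise.}\end{cases}
\]
Moreover, $(\Tag(0),\Next)\approx_\lambda(\sigma_0,\Next')$ for a random pair in which $\Next'(2^J-1,\sigma)=\bot$ for all $\sigma$.
\end{lem}

\begin{lem}\label{lem:code}
\textbf{(Decoding from exclusions)} For every $s$ and every power of two $q\ge2$, let $L=s(2sq^2+1)$. There are circuits $\Enc:\{0,1\}^s\to\{0,\dots,q-1\}^L$ and $\Dec$, of size $\poly(s,q)$, such that for every $\xi\in\{0,\dots,q-1\}^L$, the output $\Dec(\xi)$ lists exactly those $\sigma$ for which $\Enc(\sigma)$ differs from $\xi$ in every position.
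\end{lem}

\section{The Separation and its Analysis}

After defining the classes, we proceed in three parts. (i) We prove the lower bound for differentially private learners. (ii) We construct programs that hide their center, and use them to release a value on which most of the data agree. (iii) We assemble the learner.

The parameters are chosen in the following order. Let $d=2n^7$. Let $J,s$ be given by Lemma~\ref{lem:chain} with $\lambda=5n$. Let $q$ be the least power of two that is at least $1600dJ$, and let $L$ be as in Lemma~\ref{lem:code}. Set
\[
R=(2n^2+4)JL+4,\qquad \Lambda=2R+5n.
\]
All of these are polynomial in $n$. Finally, fix a prime $p$ with $3^{2R+1}<p<2\cdot3^{2R+1}$ and a field $\F$ with $p^{3d/2}$ elements. The prime and the field are part of the public description of the classes, and can be found in randomized polynomial time. We assume throughout that $n$ is large.

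\subsection{The Classes}\label{sec:classes}

\paragraph{The graph.}
Following Margulis~\cite{Margulis}, let
\[
g_1=\begin{pmatrix}1&2\\0&1\end{pmatrix},\qquad g_2=\begin{pmatrix}1&0\\2&1\end{pmatrix}.
\]
Regard $\Gamma=\mathrm{SL}_2(\mathbb{Z}/p)$ and $\widetilde\Gamma=\mathrm{SL}_2(\mathbb{Z}/p^2)$ as $4$-regular graphs, with edges $\{u,ug_1\}$ and $\{u,ug_2\}$. The Cayley graphs of $\mathrm{SL}_2$ with these generators, over all odd moduli, form an expander family~\cite{BV}. Thus, for an absolute constant $C_0$, every $\psi:\widetilde\Gamma\to\mathbb{R}$ with mean $\bar\psi$ satisfies
\begin{equation}\label{eq:gap}
\sum_u(\psi(u)-\bar\psi)^2\le C_0\sum_u\sum_{g\in\{g_1,g_2\}}(\psi(u)-\psi(ug))^2.
\end{equation}

\begin{lem}\label{lem:paths}
Two vertices of $\Gamma$ are joined by at most one non-backtracking path of length at most $2R$. One can efficiently decide whether this path exists and find it. In particular, balls of radius $R$ are trees.
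\end{lem}

\begin{proof}
Integer matrices of determinant one act on the open upper half-plane. The letter $g_1^{\pm1}$ adds $\pm2$ to $\zeta$, and $g_2^{\pm1}$ adds $\pm2$ to $1/\zeta$. Assign to these letters the four disjoint regions $\pm\mathrm{Re}\,\zeta\ge1$ and $\pm\mathrm{Re}(1/\zeta)\ge1$. Each letter maps the complement of the region of its inverse into its own region, and $\sqrt{-1}$ lies in no region. Hence a nonempty reduced word maps $\sqrt{-1}$ into the region of its first letter. A reduced word can therefore be read off its integer matrix one letter at a time. If the word has length at most $2R$, the entries have absolute value at most $3^{2R}<p/2$, so they can be recovered from their residues modulo $p$.
\end{proof}

\paragraph{Transport.}
The kernel of $\widetilde\Gamma\to\Gamma$ is $\{I+pM:\mathrm{tr}\,M\equiv0 \bmod p\}\cong\F_p^3$. Fix an efficiently computable lift $\hat v\in\widetilde\Gamma$ of each $v\in\Gamma$: lift the entries and divide the first row by the determinant. Identify $(I+pM)\hat v$ with $(v,M)\in\Gamma\times\F_p^3$. Right multiplication by a letter $g$ sends $(v,M)$ to $(vg,M+M')$, where $M'$ is efficiently computable from $v$ and $g$ alone. Traversing the edge backwards subtracts $M'$. For $u,v\in\Gamma$ at distance at most $2R$, let $\omega(u,v)$ be the sum of these increments along the path from $u$ to $v$.

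Let $V=\Gamma^d$, with $\dist(u,v)=\max_i\dist(u_i,v_i)$, and let $B(c)=\{v:\dist(c,v)\le1\}$. Let $\Lines$ be the additive group of affine functions $\F\to\F$, and identify it $\F_p$-linearly with $(\F_p^3)^d$. Then $\widetilde\Gamma^d=V\times\Lines$, and applying $\omega$ in each coordinate gives $\omega(u,v)\in\Lines$. Since backtracking steps cancel,
\begin{equation}\label{eq:add}
\omega(u,x)=\omega(u,v)+\omega(v,x)\qquad\text{whenever }\dist(u,v),\dist(v,x)\le R.
\end{equation}

\begin{defn}\textbf{(The classes)}
The instance space is $\mathcal{X}=V\times\F\times\F$. We call $v$ the \emph{vertex} and $a$ the \emph{abscissa} of an instance $(v,a,b)$. Given $(c,f)\in V\times\Lines$, put $f_v=f+\omega(c,v)$ for $v\in B(c)$.
\begin{itemize}
\item The partial class $\mathcal{H}_n$ has a concept for each $(c,f)$. It is defined on $(v,a,b)$ when $v\in B(c)$, and there it equals $1$ exactly when $b=f_v(a)$.
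\item The total class $\mathcal{H}_{n,k}$ has a concept for each $(c,f)$ and each $Z\subseteq B(c)$ with $|Z|\le k$. It equals $1$ on $(v,a,b)$ exactly when $v\in Z$ and $b=f_v(a)$.
\end{itemize}
\end{defn}

\begin{lem}\label{lem:online}
Item~1 of Theorems~\ref{thm:total} and~\ref{thm:partial} holds.
\end{lem}

\begin{proof}
By~\eqref{eq:add}, $f_v=f_u+\omega(u,v)$ for $u,v\in B(c)$. So a positive example with abscissa $a$ determines $f_v(a)$ for every $v\in B(c)$, and two positive examples with different abscissae determine every $f_v$. For $\mathcal{H}_n$, predict $1$ exactly when earlier positive examples force $b=f_v(a)$ in this way. Mistakes occur only when the first two abscissae first appear in positive examples. For $\mathcal{H}_{n,k}$, require in addition that $v$ has appeared in a positive example. This adds at most $k-1$ mistakes. Finally, fix $(c,f)$ and $k$ distinct vertices $v\in B(c)$. Varying $Z$ shatters the instances $(v,0,f_v(0))$.
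\end{proof}

\subsection{A Lower Bound against Unbounded Observers}

Let $\Omega\subseteq\widetilde\Gamma^k$ be the set of tuples
\[
[u,g,t]=(\underbrace{ug,\dots,ug}_{t},\underbrace{u,\dots,u}_{k-t}),\qquad u\in\widetilde\Gamma,\quad g\in\{g_1,g_2\},\quad 0\le t\le k.
\]
The \emph{$j$-class} of a tuple consists of the members of $\Omega$ that agree with it outside entry $j$. It has at most three members, since an adjacent entry leaves three options for entry $j$. A \emph{$j$-update} replaces a tuple by a uniform member of its $j$-class. The \emph{prior walk} performs $j$-updates in the cyclic order $1,\dots,k,1,\dots$.

\begin{lem}\label{lem:mix}
There is $T=O(k^5\log p)$ such that after $T$ updates of the prior walk, from any start, every tuple has probability at most $2/|\Omega|$.
\end{lem}

\begin{proof}
A $j$-update acts on $\mathbb{R}^\Omega$ as an orthogonal projection $P_j$. Let $\psi\in\mathbb{R}^\Omega$ have mean zero, and put
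\[
\mathcal{E}_{u,g}=\sum_{t=1}^k(\psi[u,g,t]-\psi[u,g,t-1])^2,\qquad \mathcal{E}=\sum_{u,g}\mathcal{E}_{u,g}.
\]
The two tuples in term $t$ share a $t$-class. Classes have size at most three, so $\mathcal{E}\le3\sum_j\|\psi-P_j\psi\|^2$.

Identify $u\in\widetilde\Gamma$ with the constant tuple, and let $\bar\psi$ be the mean of $\psi$ on constant tuples. By~\eqref{eq:gap} and Cauchy--Schwarz, $\sum_u(\psi(u)-\bar\psi)^2\le C_0k\mathcal{E}$. Also, $(\psi[u,g,t]-\bar\psi)^2\le2(\psi(u)-\bar\psi)^2+2k\mathcal{E}_{u,g}$. Summing over all tuples gives
\[
\|\psi\|^2\le\|\psi-\bar\psi\|^2\le O(k^2)\sum_j\|\psi-P_j\psi\|^2.
\]
Let $\psi_0=\psi$ and $\psi_j=P_j\psi_{j-1}$. As $\psi_j$ is in the range of $P_j$,
\[
\|\psi-P_j\psi\|^2\le\|\psi-\psi_j\|^2\le k\sum_{t=1}^k\|\psi_t-\psi_{t-1}\|^2=k\bigl(\|\psi\|^2-\|\psi_k\|^2\bigr).
\]
Thus each cycle of $k$ updates contracts mean-zero vectors by a factor $1-\Theta(k^{-4})$ or better. After $O(k^4\log|\Omega|)$ cycles, the distribution is within Euclidean distance $1/|\Omega|$ of uniform. Finally, $|\Omega|\le2kp^6$ and $k\le p$.
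\end{proof}

For $(v,f)\in V\times\Lines$, let $\mathcal{D}_{(v,f)}$ draw $a\in\F$ and $y\in\{0,1\}$ uniformly, and output the instance $(v,a,f(a)+1-y)$ with label $y$. For a hypothesis $h$, let
\[
A_h=\{(v,f):L_{\mathcal{D}_{(v,f)}}(h)\le1/4\}.
\]
Membership in $A_h$ means that $h(v,a,f(a))-h(v,a,f(a)+1)$ has average at least $1/2$ over $a$. For fixed $v$ and uniform $f$, these $|\F|$ terms are pairwise independent, have mean zero, and lie in $[-1,1]$. As in~\cite{YDL}, Chebyshev's inequality gives
\begin{equation}\label{eq:small}
|A_h|\le\frac{4}{|\F|}\,|V\times\Lines|.
\end{equation}

\begin{lem}\label{lem:lower}
There is a constant $C$ such that for $2\le k\le n$ and $\delta\in[e^{-n},n^{-C}]$, every $(0.1,\delta)$-differentially private $(1/4,1/2)$-learner for $\mathcal{H}_{n,k}$ or for $\mathcal{H}_n$ uses more than $k\ln(1/\delta)$ examples.
\end{lem}

\begin{proof}
View $z\in\Omega^d$ as a tuple $(z_1,\dots,z_k)$ with $z_j\in\widetilde\Gamma^d=V\times\Lines$, and let $\mathcal{D}_z$ be the average of the distributions $\mathcal{D}_{z_j}$. In each of the $d$ coordinates, $z_j$ is equal or adjacent to $z_k$. So $\mathcal{D}_z$ is realizable by both classes, with $(c,f)=z_k$ and with $Z$ the set of vertices of $z_1,\dots,z_k$. The $j$-class of $z$ is the product of the $j$-classes of its coordinates, and the prior walk on $\Omega^d$ runs independently in each coordinate.

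Put $\tau=\ln(1/\delta)$, and suppose that a learner uses $m\le k\tau$ examples. On input $z$, draw a sample from $\mathcal{D}_z$ by choosing a uniform index $j$ for each example. If some index is chosen more than $2\tau$ times, output the zero hypothesis. Otherwise run the learner. Let $Q(h\mid z)$ be the probability of output $h$. By a Chernoff bound, the first case has probability at most $k\delta^{1/3}$. Hence
\begin{equation}\label{eq:success}
\Pr_{h\sim Q(\cdot\mid z)}[z_j\in A_h\text{ for some }j]\ge1/2-k\delta^{1/3}.
\end{equation}
If $z$ and $z'$ share a $j$-class, their samples can be coupled to differ only in examples with index $j$. Let $Q_j(\cdot\mid z)$ be the average of $Q(\cdot\mid z')$ over the $j$-class of $z$. Group privacy, together with $2\tau\delta^{0.8}\le\sqrt\delta$, gives for every set $E$ of hypotheses
\[
Q(E\mid z)\le\delta^{-0.2}Q_j(E\mid z)+\sqrt\delta.
\]
Call $(z,h)$ \emph{$j$-bad} if $Q(h\mid z)>2\delta^{-0.2}Q_j(h\mid z)$. Taking $E$ to be the set of such $h$ shows that it has probability at most $2\sqrt\delta$ under $Q(\cdot\mid z)$.

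Now draw $z^{0}$ uniformly from $\Omega^d$ and draw $h\sim Q(\cdot\mid z^0)$. Keeping $h$ fixed, run the \emph{posterior walk} $z^0,\dots,z^T$. It visits the indices $j$ in cyclic order, and resamples $z$ from its conditional distribution given $h$ and its $j$-class. Every pair $(z^t,h)$ has the same distribution as $(z^0,h)$. A step with index $j$ moves to $z'$ with the probability given by the prior walk, multiplied by $Q(h\mid z')/Q_j(h\mid z')$.

Except with probability $2T\sqrt\delta$, no step ends at a pair that is bad for its index. Given $(z^0,h)$, every trajectory without such a step is at most $(2\delta^{-0.2})^T$ times as likely as it is under the prior walk.

By left invariance, each entry of a uniform element of $\Omega^d$ is uniform in $V\times\Lines$. By Lemma~\ref{lem:mix} and~\eqref{eq:small}, the prior walk therefore ends with some entry in $A_h$ with probability at most $2^d\cdot4k/|\F|$, for every $(z^0,h)$. Applying~\eqref{eq:success} to $(z^T,h)$, we obtain
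\[
\frac12-k\delta^{1/3}-2T\sqrt\delta\ \le\ (2\delta^{-0.2})^T\cdot2^d\cdot4k\cdot p^{-3d/2}.
\]
Since $T\le\poly(n)$, the left side is at least $1/4$ for a large enough constant $C$. The logarithm of the right side is at most $O(n^6\ln p)+2n^7-3n^7\ln p$, which tends to $-\infty$. This is a contradiction.
\end{proof}

The proof applies privacy to the event that $(z,h)$ is bad. This event is defined by the output probabilities of the learner, and there is no reason for a small circuit to recognize it.

\subsection{Programs that Hide their Center}\label{sec:hide}

Let $\mathcal{W}$ be a set of $\poly(n)$-bit values on which the group $\Lines$ acts efficiently, and write the action as $f\cdot w$. Let $\Phi=\Phi_\kappa$ be a puncturable pseudorandom function with security parameter $\Lambda$ and values in $\{0,\dots,q-1\}$. Its inputs are triples $(i,j,e)$, consisting of a coordinate $i\in[d]$, a \emph{level} $j\in\{0,\dots,J-1\}$, and an undirected edge $e$ of $\Gamma$. We say that $e$ carries a \emph{mark} of level $j$ in coordinate $i$ if $\Phi(i,j,e)=0$.

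On a path with edges $e_1,\dots,e_r$, a mark of level $j$ on $e_t$ is \emph{visible} if
\[
r-t\ge(2j+1)L.
\]
Visibility depends only on the distance from the edge to the \emph{end} of the path.

\begin{algorithm}
\caption{The program $P[u,w]$, for $u\in V$ and $w\in\mathcal{W}$}\label{alg:program}
\begin{algorithmic}
\State \textbf{Constants:} $u$, $w$ and the key $\kappa$. \quad\textbf{Input:} $x\in V$.
\For{$i=1$ to $d$}
\State If $\dist(u_i,x_i)>R$, return $\bot$
\State If the path from $u_i$ to $x_i$ has a visible mark in coordinate $i$, return $\bot$
\EndFor
\State Return $\omega(u,x)\cdot w$
\end{algorithmic}
\end{algorithm}

Let $P[u,w;u']$ be the same program, except that it also returns $\bot$ when $\dist(u',x)>R$.

\begin{lem}\label{lem:equal}
Suppose that $\dist(u,u')\le4$, that $w'=\omega(u,u')\cdot w$, and that for every $i$ the path from $u_i$ to $u'_i$ has no marks in coordinate $i$. Then $P[u,w;u']$ and $P[u',w';u]$ compute the same function.
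\end{lem}

\begin{proof}
Both return $\bot$ unless $x$ is within distance $R$ of both $u$ and $u'$. In that case, the paths from $u_i$ and from $u_i'$ to $x_i$ differ only in edges of the path between $u_i$ and $u_i'$. So they have the same visible marks. The returned values are equal by~\eqref{eq:add}.
\end{proof}

The next lemma is the main step. It says that the extra distance check cannot be noticed, even by an observer who knows both centers and all marks next to the data.

\begin{lem}\label{lem:hide}
Fix $w\in\mathcal{W}$, vertices $u,u'\in V$ with $\dist(u,u')\le4$, and a set $U\subseteq V$ with $|U|\le n^2+1$. Let $\aux$ list the values $\Phi(i,j,e)$ for all $i,j$ and all edges $e$ incident to $v_i$ for some $v\in U$. Then, for a random key, circuits of size $2^{2n}$ distinguish
\[
\bigl(\aux,\Obf_\Lambda(P[u,w])\bigr)\quad\text{from}\quad\bigl(\aux,\Obf_\Lambda(P[u,w;u'])\bigr)
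\]
with advantage at most $2^{-4n}$.
\end{lem}

\begin{proof}
We add the checks $\dist(u_i',x_i)\le R$ one coordinate at a time, and show that each costs advantage $O(2^{-5n})$. Fix $i$. Only the part of the program that handles coordinate $i$ will change.

Root the ball of radius $R$ at $u_i$. The \emph{depth} of an edge is its position on a path from the root. Consider the $2n^2+3$ disjoint bands of depths $(t_0,t_0+JL]$, for $t_0=0,JL,\dots,(2n^2+2)JL$. The edges at any one vertex meet at most two bands. So we can fix a band that contains no edge appearing in $\aux$ in coordinate $i$. Note that $t_0+2JL\le R-4$.

Divide this band into $J$ \emph{windows}, where window $j$ consists of the depths
\[
\bigl(t_0+(J-1-j)L,\ t_0+(J-j)L\bigr].
\]
Higher levels are closer to the root. Call $(j,e)$ \emph{special} if the depth of $e$ is in window $j$, and use the same word for a mark of level $j$ on such an edge. A special mark of level $j$ first becomes visible when the length $r$ of the path reaches a value in
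\[
\bigl(t_0+(J+j)L,\ t_0+(J+j+1)L\bigr].
\]
This has three consequences.
\begin{itemize}
\item[(a)] If $r\le t_0+JL$, no special mark is visible.
\item[(b)] If a special mark is visible, so is every special mark of lower level on the path.
\item[(c)] If $r\ge t_0+2JL$, every special mark on the path is visible.
\end{itemize}

\medskip\noindent\emph{Step 1: encode the chain in the marks.}
Draw $(\Tag,\Next)$ from Lemma~\ref{lem:chain}, independently of $\kappa$. We redefine the special marks along each path from the root, for $j=J-1,\dots,0$ in turn. Let $\chi_{j'}=1$ if the path has no redefined special mark of level $j'$, and $\chi_{j'}=0$ otherwise. Put
\[
N_j=2^j+\sum_{j'>j}\chi_{j'}2^{j'}.
\]
The $t$-th edge $e$ of the path in window $j$ now carries a mark of level $j$ if and only if
\begin{equation}\label{eq:newmark}
\Phi(i,j,e)=\Enc(\Tag(N_j))_t.
\end{equation}
The right side depends only on the path up to $e$, and it uses $\Phi$ only at levels above $j$.

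Order the special pairs by decreasing level, and lexicographically within a level. Switch them to rule~\eqref{eq:newmark} one at a time. Each intermediate program has polynomial size, since it only has to compare a pair with the last pair switched.

Consider the two programs just before and just after $(j,e)$ is switched. No pair of lower level has been switched, so neither program needs $\chi_j$. Both therefore use $\Phi(i,j,e)$ only to decide this one mark. By the security of $\Obf_\Lambda$, we may replace $\kappa$ in each by the key punctured at $(i,j,e)$, and hardwire the bit that decides the mark. The punctured key and $\Tag$ suffice to compute $\aux$ and the right side of~\eqref{eq:newmark}. We may thus replace $\Phi(i,j,e)$ by a uniform value. In both programs the hardwired bit is now $1$ with probability $1/q$, independently of everything else, so the two distributions coincide.

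Each switch costs at most $4\cdot2^{-\Lambda}$, and there are at most $4^R$ special pairs. Step~1 therefore costs $O(2^{-5n})$.

\medskip\noindent\emph{Step 2: remove $\Tag$.}
We compute the same function from $\kappa$, $\Tag(0)$ and $\Next$. Marks that are not special are handled as before. By (a), special marks matter only if the path has length $r>t_0+JL$, in which case it crosses every window.

Let $\xi^j$ be the string of the $L$ values $\Phi(i,j,e)$ along window $j$ of the path. By~\eqref{eq:newmark}, $\chi_j=1$ exactly when $\Enc(\Tag(N_j))$ differs from $\xi^j$ everywhere. Equivalently,
\begin{equation}\label{eq:chi}
\chi_j=1\iff\Next(N_j,\sigma)\ne\bot\ \text{ for some }\sigma\in\Dec(\xi^j).
\end{equation}
The new program computes $\chi_{J-1},\dots,\chi_0$ by~\eqref{eq:chi}, and it obtains $\Tag(N_j)$ whenever $\chi_j=1$. Let $N=\sum_j\chi_j2^j$. If $N=2^J-1$, the path has no special marks.

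Otherwise, let $j^*$ be the lowest level with $\chi_{j^*}=0$. If $r\ge t_0+2JL$, the program returns $\bot$, which is correct by (c). For smaller $r$, property (b) shows that it suffices to check whether a special mark of level $j^*$ is visible. The program holds $\Tag(N)$, because either $N=0$, or $N=N_j$ for the lowest $j$ with $\chi_j=1$. Moreover $N_{j^*}=N+1$, as in the increment of a binary counter. One call to $\Next$ thus gives $\Tag(N_{j^*})$, and with it all special marks of level $j^*$ on the path. If that call returns $\bot$, so does the program.

The function has not changed, so Step~2 costs at most $2^{-\Lambda}$.

\medskip\noindent\emph{Step 3: remove the end of the chain.}
Replace $(\Tag(0),\Next)$ by $(\sigma_0,\Next')$, at cost $2^{-5n}$. The case $N=2^J-1$ can no longer occur, since by~\eqref{eq:chi} at level $0$ it would require $\Next'(2^J-1,\sigma)\ne\bot$ for some $\sigma$. So the program returns $\bot$ whenever $\dist(u_i,x_i)\ge t_0+2JL$. Every other input has $\dist(u_i,x_i)\le R-4$, and hence $\dist(u_i',x_i)\le R$. Adding the check therefore does not change the function, and costs at most $2^{-\Lambda}$.

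With the check in place, we restore $(\Tag(0),\Next)$ and undo Steps~2 and~1. The total cost over all coordinates is $O(d\,2^{-5n})\le2^{-4n}$.
\end{proof}

\subsection{Releasing a Consensus}

A \emph{vote} is a pair $(v,w)\in V\times\mathcal{W}$. Two votes $(v,w)$ and $(v',w')$ \emph{agree} if $\dist(v,v')\le2$ and $w'=\omega(v,v')\cdot w$. This relation is symmetric. A vote is \emph{clean} if, for every $i$, no edge incident to $v_i$ carries a mark in coordinate $i$. Set
\[
\epsilon_0=1/30,\qquad\delta_0=\delta/20,\qquad\theta=8+120\ln(1/\delta_0).
\]
Algorithm~\ref{alg:release} tests whether most clean votes agree, and if so publishes the program of one of them.\footnote{Here and below, Laplace noise is used only in comparisons with a threshold. Their outcomes can be sampled in polynomial time with total error $2^{-2n}$, which the slack in our final privacy bound absorbs.}

\begin{algorithm}
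\caption{Private release of a consensus}\label{alg:release}
\begin{algorithmic}
\State \textbf{Input:} a list of at most $n^2$ entries, each a vote or a blank.
\State Draw a key $\kappa$, and let $I$ be the set of positions of clean votes
\State Deterministically find a maximum matching of the disagreeing pairs in $I$
\State Let $\nu$ be its size, and set $\varphi=|I|-4\nu$
\If{$\varphi\ge4$ and $\varphi+\Lap(120)\ge\theta$}
\State Let $(u,w)$ be the first unmatched clean vote, and return $\Obf_\Lambda(P[u,w])$
\Else
\State Return $\bot$
\EndIf
\end{algorithmic}
\end{algorithm}

Since the matching is maximum, the unmatched clean votes agree pairwise. Their number is
\begin{equation}\label{eq:unmatched}
|I|-2\nu=(|I|+\varphi)/2.
\end{equation}

\begin{lem}\label{lem:private}
Algorithm~\ref{alg:release} is $(\epsilon_0,4\delta_0)$-private against circuits of size $2^{n+1}$.
\end{lem}

\begin{proof}
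Run the algorithm on two neighboring lists with the same key, and use primes for the second run. Deleting a clean vote changes $\varphi$ by $-1$ or $+3$, so $|\varphi-\varphi'|\le4$. Let $G$ be the event that $\varphi,\varphi'\ge4$.

Suppose that $G$ holds, and let $I_0$ be the set of clean positions other than the changed one. By~\eqref{eq:unmatched}, each run leaves more than half of $I_0$ unmatched. Some clean vote therefore agrees with both $(u,w)$ and $(u',w')$. Every edge on a path of length at most two is incident to an endpoint of the path, and all three votes are clean. So, on $G$, the votes $(u,w)$ and $(u',w')$ satisfy the hypotheses of Lemma~\ref{lem:equal}.

Fix a test. Let $\pi(\varphi)=\Pr[\varphi+\Lap(120)\ge\theta]$, and put
\[
X=\E\bigl[\mathbf{1}_G\,\pi(\varphi)\,\Test(\Obf_\Lambda(P[u,w]))\bigr],\qquad Y=\Test(\bot)\,\E\bigl[1-\mathbf{1}_G\,\pi(\varphi)\bigr].
\]
Define $X',Y'$ likewise. Outside $G$ both scores are below $8$, so each run returns a program with probability at most $\delta_0$. Hence the two acceptance probabilities are within $\delta_0$ of $X+Y$ and $X'+Y'$, respectively. Both $\pi$ and $1-\pi$ change by a factor of at most $e^{\epsilon_0}$ when the score moves by at most $4$. In particular, $Y\le e^{\epsilon_0}Y'$.

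We claim that
\begin{equation}\label{eq:swap}
X\le\E\bigl[\mathbf{1}_G\,\pi(\varphi)\,\Test(\Obf_\Lambda(P[u',w']))\bigr]+\delta_0.
\end{equation}
Fix the value of the noise. Let $U$ be the set of vertices in the two lists, and define $\aux$ as in Lemma~\ref{lem:hide}. For each of the at most $n^4$ pairs of positions, consider the event that $G$ holds, the first run passes the noisy test, and these two positions hold the first unmatched clean votes. A circuit of polynomial size decides this event from $\aux$. If the event is possible, the two votes have $\dist(u,u')\le4$. Consider the probability that the event occurs and the test accepts, as the obfuscated program runs through
\[
P[u,w],\qquad P[u,w;u'],\qquad P[u',w';u],\qquad P[u',w'].
\]
Each step changes this probability by at most $2^{-4n}$. For the outer steps this is Lemma~\ref{lem:hide}. For the middle step it follows from Lemma~\ref{lem:equal} and the security of $\Obf_\Lambda$, applied to each key in the event. Summing over pairs and averaging over the noise proves~\eqref{eq:swap}, since $3n^42^{-4n}\le\delta_0$.

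By~\eqref{eq:swap}, $X\le e^{\epsilon_0}X'+\delta_0$. The total additive loss is at most $(2+e^{\epsilon_0})\delta_0\le4\delta_0$.
\end{proof}

\begin{lem}\label{lem:useful}
Fix $(c,w_0)\in V\times\mathcal{W}$ and a list whose votes all have vertices in $B(c)$. Call a vote \emph{good} if it has the form $(v,\omega(c,v)\cdot w_0)$. Suppose that $m_1$ votes are good and $m_2$ are not. With probability at least $0.98$, both of the following hold.
\begin{enumerate}
\item The output is either $\bot$, or a program that equals $v\mapsto\omega(u,v)\cdot w$ on $B(c)$, for some vote $(u,w)$ in the list.
\item If $m_1-3m_2\ge2\theta$, the output is a program that equals $v\mapsto\omega(c,v)\cdot w_0$ on $B(c)$.
\end{enumerate}
\end{lem}

\begin{proof}
There are $16$ edges incident to $c_i$ or to one of its neighbors. Except with probability $16dJ/q+o(1)\le0.01+o(1)$, none of them carries a mark in coordinate $i$, for any $i$. Then all votes are clean and item~1 holds.

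Good votes agree with each other by~\eqref{eq:add}. So $\nu\le m_2$ and $\varphi\ge m_1-3m_2$. If this is at least $2\theta$, the noisy test fails with probability at most $\delta_0=o(1)$. In that case the good votes are a majority, and so are the unmatched votes by~\eqref{eq:unmatched}. The chosen vote therefore agrees with a good vote, and is itself good.
\end{proof}

\subsection{The Learner}

We run Algorithm~\ref{alg:release} twice. The first run uses $\mathcal{W}=\Lines$, with the group acting on itself by addition, and it recovers the lines of the target. This fails if almost all positive examples share one abscissa. The second run handles that case. It uses $\mathcal{W}=\F\times\F$ with the action $f\cdot(a,b)=(a,b+f(a))$. For the total class, a small hashed table also filters out vertices outside $Z$.

\begin{algorithm}
\caption{A computationally private learner}\label{alg:learner}
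\begin{algorithmic}[1]
\State \textbf{Input:} an even number $m$ of labeled examples.
\State Split the sample into consecutive pairs. A pair of positive examples $(v,a,b)$, $(v',a',b')$ with $\dist(v,v')\le2$ and $a\ne a'$ votes $(v,\ell)$, where $\ell$ is the line with $\ell(a)=b$ and $\ell(a')=b'-\omega(v,v')(a')$. Other pairs give blanks. Let $\Pi_1$ be the output of Algorithm~\ref{alg:release} on this list.
\State A positive example $(v,a,b)$ votes $(v,(a,b))$, and a negative example gives a blank. Let $\Pi_2$ be the output of Algorithm~\ref{alg:release} on this list.
\State Let $h_0(v,a,b)=1$ exactly when $\Pi_1(v)$ is a line through $(a,b)$ or $\Pi_2(v)=(a,b)$. An output $\bot$ is read as the program that always returns $\bot$. For the class $\mathcal{H}_n$, return $h_0$.
\State Hash $V$ pairwise independently into $2^{\lceil\log_2(1000k/\alpha)\rceil}$ buckets. Count the positive examples whose vertex falls in each bucket, and add independent $\Lap(60)$ noise. Keep a bucket if its noisy count exceeds $\theta_1=60\ln(1000/\alpha)$.
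\State For the class $\mathcal{H}_{n,k}$, return $h(v,a,b)=h_0(v,a,b)\cdot\mathbf{1}[\text{the bucket of $v$ is kept}]$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorems~\ref{thm:total} and~\ref{thm:partial}]
Item~1 is Lemma~\ref{lem:online}. Item~3 is Lemma~\ref{lem:lower}, with $k=n$ for the partial class. For item~2, run Algorithm~\ref{alg:learner} with $m$ a large enough multiple, depending on $\alpha$, of $\ln(1/\delta)$ for $\mathcal{H}_n$ and of $k+\ln(1/\delta)$ for $\mathcal{H}_{n,k}$. Then $m\le n^2$, and the running time is $\poly(n)$.

\emph{Privacy.} Changing one example changes at most one entry in each list. It changes the bucket counts by at most $2$ in $\ell_1$ norm, so the table is $(\epsilon_0,0)$-differentially private. Given the sample, $\Pi_1$, $\Pi_2$ and the table are independent. We switch them from one sample to its neighbor in this order, each time hardwiring the other two into the test. A test of size $2^n$ on the hypothesis becomes a test of size at most $2^{n+1}$ on the component. By Lemma~\ref{lem:private}, the resulting parameters are $3\epsilon_0=0.1$ and $4\delta_0(1+e^{\epsilon_0})\le\delta/2$.

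\emph{Accuracy of $h_0$.} Let the target have parameters $(c,f)$. Every vote in the first list has the form $(v,f_v)$, and every vote in the second has the form $(v,(a,f_v(a)))$. Let $\mu$ be the probability of a positive example, and let $\mu_a$ be the part of it with abscissa $a$. Let $a_0$ maximize $\mu_a$, and put $\rho=\mu-\mu_{a_0}$.

Apply Lemma~\ref{lem:useful} to the first list with $w_0=f$, and to the second with $w_0=(a_0,f(a_0))$. Its conclusions hold for both with probability at least $0.96$. By the first conclusion, if $v\in B(c)$ and $h_0(v,a,b)=1$, then $b=f_v(a)$. We claim that, except with additional probability $0.01$, the positive examples rejected by $h_0$ have mass at most $\alpha/2$. There are three cases.
\begin{itemize}
\item If $\mu\le\alpha/2$, there is nothing to prove.
\item If $\rho\ge\alpha/16$, each pair votes with probability $\mu^2-\sum_a\mu_a^2\ge\mu\rho\ge(\alpha/16)^2$. With probability $0.99$ the first list has at least $2\theta$ votes, all good. Then $h_0$ accepts every positive example.
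\item Otherwise $\mu_{a_0}-3\rho=\mu-4\rho\ge\alpha/4$. By Hoeffding's inequality, with probability $0.99$ the second list has $m_1-3m_2\ge\alpha m/8\ge2\theta$. Then $h_0$ accepts every positive example with abscissa $a_0$, and it misses mass at most $\rho$.
\end{itemize}
For $\mathcal{H}_n$, every example has its vertex in $B(c)$, so this proves Theorem~\ref{thm:partial}.

\emph{Accuracy of the table.} For $\mathcal{H}_{n,k}$ there are two further sources of error: a vertex outside $Z$ may be kept, and the vertex of a positive example may be dropped. A fixed $v\notin Z$ shares a bucket with a member of $Z$ with probability at most $\alpha/1000$. Otherwise its count is zero, and it is kept with probability at most $e^{-\theta_1/60}=\alpha/1000$.

The vertices of $Z$ with positive mass below $4\theta_1/m$ have total positive mass at most $4k\theta_1/m\le\alpha/1000$. Any other vertex of $Z$ has count at least $2\theta_1$, except with probability $e^{-\theta_1/2}$. It is then dropped with probability at most $e^{-\theta_1/60}$.

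The expected mass of these errors is thus at most $\alpha/200$. By Markov's inequality it exceeds $\alpha/2$ with probability at most $0.01$. Altogether, $L_{\mathcal{D}}(h)\le\alpha$ with probability at least $0.94$.
\end{proof}

\section{Discussion}\label{sec:discussion}

With at most $\ln(1/\delta)$ examples, privacy against efficient observers is as restrictive as pure privacy. With a constant factor more, and assuming obfuscation, it can be much less restrictive than even approximate privacy. Two questions remain open.

\begin{itemize}
\item Can the gap be exponential for total classes? This would require a class of size $2^{\poly(n)}$ with polylogarithmic VC dimension and private sample complexity $n^{\Omega(1)}$. We do not know whether such a class exists. For comparison, the lower bound of~\cite{ST} at VC dimension two is $\Omega(\log\log\log|\mathcal{H}|)$.
\item Our classes were designed for the separation, and our learner relies on general-purpose obfuscation. Does computational privacy save examples for a familiar class, such as halfspaces? Can it do so under weaker assumptions?
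\end{itemize}

\appendix

\section{Proofs of Lemmas~\ref{lem:chain} and~\ref{lem:code}}\label{app:tools}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
We follow~\cite{BPR}. Let $J$ be the input length of $\Point_{\lambda+1}$, and identify its inputs with $\{0,\dots,2^J-1\}$. Put $\lambda'=\lambda+J+3$, and let $s$ be the input length of $\Point_{\lambda'}$. Let $\Tag$ be a puncturable pseudorandom function with security parameter $\lambda'$ and $s$-bit outputs.

For an interval $I$, let $D_I$ be the circuit that on input $(N,\sigma)$ returns $\Tag(N+1)$ if $N\notin I$ and $\sigma=\Tag(N)$, and returns $\bot$ otherwise. Set $\Next=\Obf_{\lambda'}(D_\emptyset)$. In all the hybrids below, the distinguisher also receives $\sigma_0=\Tag(0)$.

First add the instruction to return $\bot$ if $\Zero_{\lambda+1}$ accepts $N$. This does not change the function. Next replace $\Zero_{\lambda+1}$ by $\Point_{\lambda+1}(y)$ for a uniform $y$. The result is equivalent to $D_{[y,y]}$, and we pass to that circuit. These steps cost at most $2^{-\lambda-1}+2\cdot2^{-\lambda'}$.

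Now fix $y$. For $t=y+1,\dots,2^J-1$ we pass from $D_{[y,t-1]}$ to $D_{[y,t]}$. The former never outputs $\Tag(t)$, and uses it only to check $\sigma$ when $N=t$. Also $t\ne0$, so $\sigma_0$ can be computed from the key punctured at $t$. We make four changes:
\begin{enumerate}
\item puncture the key at $t$, and perform the check with $\Point_{\lambda'}(\Tag(t))$;
\item replace $\Tag(t)$ by a uniform string;
\item replace the point circuit by $\Zero_{\lambda'}$;
\item pass to the equivalent circuit $D_{[y,t]}$.
\end{enumerate}
Each costs at most $2^{-\lambda'}$. We end at $\Next'=\Obf_{\lambda'}(D_{[y,2^J-1]})$, and the total cost is at most $2^{-\lambda-1}+4\cdot2^{J-\lambda'}=2^{-\lambda}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
Let $M=2q^2$, and fix a set of $M$ strings in $\{0,1\}^s$. By Chebyshev's inequality, a pairwise independent hash function into $\{0,\dots,q-1\}$ misses a given value on this set with probability at most $q/M$. So it takes every value with probability at least $1/2$. There are at most $2^{sM}$ such sets. By a union bound, there are hash functions $H_1,\dots,H_{sM+1}$, each with a small circuit, such that on every set of $M$ strings one of them takes all $q$ values.

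Let $\sigma|_r$ be $\sigma$ with all bits after the first $r$ set to zero. Define $\Enc(\sigma)$ to be the list of the values $H_t(\sigma|_r)$, for $r\in[s]$ and $t\in[sM+1]$. For any $\xi$ and $r$, fewer than $M$ strings $x$ satisfy $H_t(x)\ne\xi_{r,t}$ for all $t$. The decoder extends its candidate prefixes by one bit at a time, and discards those that violate this condition. It never holds more than $2M$ candidates, and after $s$ rounds exactly the required strings remain.
\end{proof}

The code appears only in the proof of Lemma~\ref{lem:hide}, so the learner does not need to find these hash functions.

\section{Proof of Proposition~\ref{prop:small}}\label{app:small}

Fix a dummy sample $S_0$ of size $m$. The new learner receives a sample $S$ of size $M=C_1m$, for a large constant $C_1$. It draws $N=\lceil12e^{0.1m}\rceil$ independent hypotheses from $\mathcal{A}(S_0)$. It then selects one by the exponential mechanism~\cite{MT}, with privacy parameter $0.1$ and the number of errors on $S$ as the loss. The candidates do not depend on $S$, so this learner is $(0.1,0)$-differentially private.

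Fix a realizable $S$, and let $E$ be the set of hypotheses that err on at most $1/8$ of it. A circuit of size $\poly(m,B)$ decides membership in $E$. The guarantee of $\mathcal{A}$ for the uniform distribution on $S$ gives a sample $\bar S$ with $\Pr[\mathcal{A}(\bar S)\in E]\ge1/2$. Changing $\bar S$ into $S_0$ one example at a time, we get
\[
\frac12\le e^{0.1m}\Pr[\mathcal{A}(S_0)\in E]+\delta\sum_{t<m}e^{0.1t}\le e^{0.1m}\bigl(\Pr[\mathcal{A}(S_0)\in E]+10\delta\bigr).
\]
The assumption on $\delta$ gives $10\delta\le10\delta^{0.9}e^{-0.1m}\le e^{-0.1m}/4$. Hence $\Pr[\mathcal{A}(S_0)\in E]\ge e^{-0.1m}/4$, and some candidate lies in $E$ with probability at least $1-e^{-3}$.

Since $\ln N=O(m)$, two further events each have probability at least $0.9$ when $C_1$ is large. First, the selected hypothesis has empirical error within $1/16$ of the best candidate. Second, by Hoeffding's inequality, every candidate has true error within $1/16$ of its empirical error. The output therefore has error at most $1/4$ with probability more than $1/2$. \qed

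\end{document}
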